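\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\conv}{\operatorname{conv}}

\title{Electing Committees under Attack:\\ How Much Adversarial Stake Can Be Tolerated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many blockchains entrust consensus to a small committee elected by poorly informed token holders. Benhaim, Hemenway Falk and Tsoukalas showed that arbitrarily weak signals suffice to elect an honest committee when every voter wants one. We study what remains possible when an adversary votes too. Voters have equal stake and independent signals with known laws. At least $h$ of $m\ge 2h$ candidates are honest, and $k\le h$ seats must be filled. An election is secure if its failure probability vanishes as the electorate grows. For every signal distribution, we determine up to a constant factor the largest adversarial stake that any ballot format, voting strategy and counting rule can tolerate. For Gaussian signals of strength $\Delta$, it has order
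$\min\{1,\ \Delta\sqrt h,\ \Delta k\sqrt{\ln(eh/k)}\}$,
and we obtain asymptotically sharp thresholds when honest candidates are scarce and when they are abundant. With the same signals and public votes, a rule that only adds ballots into $d$ counters tolerates $O(\Delta\ln 2d)$, whatever the committee size and the voters' strategies. This class includes approval, single-choice and Borda voting.
\end{abstract}

\section{Introduction}

In committee-based consensus, token holders elect a few block producers, who then run a Byzantine agreement protocol. Smaller committees reach agreement faster, but the chain is safe only while about two thirds of the members are honest. Voters cannot observe honesty, so the design depends on whether an election can turn many weak opinions into one reliable committee.

\citet{BFT}, henceforth BFT, formalized this question. They proved that under approval voting, any fixed informational advantage for honest candidates drives the failure probability to zero exponentially in the number of voters. Their numerical comparison suggests that elected committees can be far smaller than committees drawn by lottery.

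\subsubsection*{Malicious candidates vs.\ malicious voters}

In BFT's model only candidates can be malicious. On a blockchain, the party that registers malicious candidates can also hold tokens and vote for them. This matters most when signals are weak. At the signal-to-noise ratio $0.01$ used in BFT's comparison, an adversary with $0.4\%$ of the votes captures a large approval election in which the others use a common approval threshold (Section~\ref{sec:compare}). The example leaves open whether the fault lies with the voters' strategy, with the counting rule, or with elections in general.

\subsubsection*{Research Questions}

How much adversarial stake can the best possible election tolerate? How small can its committee be? How far from this optimum are the rules used in practice?

\subsubsection*{Summary of Model}

We keep BFT's two candidate types, private signals and supermajority objective. We add an adversary who controls a fraction $\alpha$ of the voters and sees the other ballots. The designer knows that at least $h$ of the $m\ge2h$ candidates are honest. The designer chooses the ballots, the other voters' strategies and the rule that fills $k\le h$ seats. The \emph{resilience} $\alpha^*$ is the supremum of the fractions $\alpha$ for which the failure probability can be made to vanish as the number of voters grows.

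\subsubsection*{Summary of Results}

Our main result (Theorem~\ref{thm:main}) determines $\alpha^*$ for every signal distribution, up to a factor that depends only on the required supermajority. The cheaper of two attacks is always nearly optimal. In one, the adversary promotes a whole rival field of candidates. In the other, it spreads negative reports evenly over the honest candidates, so that a few malicious ones can hide among them.

For BFT's Gaussian signals, with signal-to-noise ratio $\Delta$, this gives
\[
\alpha^*\asymp\min\Bigl\{1,\ \Delta\sqrt h,\ \Delta k\sqrt{\ln(eh/k)}\Bigr\}
\]
(Corollary~\ref{cor:gauss}). Resisting a constant adversarial share therefore takes on the order of $\Delta^{-2}$ honest \emph{candidates}, but only about $\Delta^{-1}$ \emph{seats}. Theorems~\ref{thm:scarce} and~\ref{thm:abundant} give the sharp weak-signal constants when $h=k$ and when $h\gg\Delta^{-2}$.

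We then compare counting rules, again for Gaussian signals. A rule that sees only $d$ running totals needs $d=\exp(\Omega(1/\Delta))$ to resist a constant adversarial share, whatever the voters do (Theorem~\ref{thm:tally}). This is tight up to a factor $\ln m$ in the exponent (Proposition~\ref{prop:cheb}). Approval ballots themselves carry enough information: a known polynomial-time filtering method, applied to them, resists any fixed $\alpha<1/2$ once $k$ is a large enough multiple of $\Delta^{-2}$ (Proposition~\ref{prop:filter}). Proofs are in the Appendix.

\section{Literature Review}

The closest work is BFT, whose model has no adversarial voters. \citet{CKKK} and \citet{ALY} study the recovery of a correct committee from noisy approval ballots, also without an adversary. \citet{CS} design committee rules that limit the overrepresentation of an adversarial minority, and \citet{Li} study takeovers of delegated proof-of-stake chains. These two papers do not model voters as learning candidates' types from signals. \citet{SVC} select good items using adversarial raters. They use trusted ratings, and their concern is the workload per rater.

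Our adversary is a form of contamination in the sense of \citet{Huber}. For two hypotheses, the contamination level that makes them indistinguishable is classical; see also \citet{MMT}. \citet{CGR} derive minimax estimation rates from such pairwise comparisons. In our Gaussian setting, robust mean estimation followed by rounding gives $\alpha^*\gtrsim\min\{1,\Delta\sqrt k\}$, and a two-hypothesis attack gives $\alpha^*\lesssim\Delta\sqrt h$. These bounds already settle the order when $h\asymp k$. When $h\gg k$, as in BFT's convergence corollaries, Theorem~\ref{thm:main} shows that neither is correct in general.

We borrow several tools. The quantity $W$ below is the sum introduced by \citet{Shtarkov} in universal coding. Its relation to Gaussian width is studied by \citet{Mourtada}. Lemma~\ref{lem:geometry}(i) uses the argument by which \citet{Linhart} compared mean width with circumradius. Theorem~\ref{thm:tally} adapts the idea behind Pisier's logarithmic bound on the $K$-convexity constant \citep{Pisier}. It is similar in spirit to the lower bound of \citet{HS} for locally linear estimators. Proposition~\ref{prop:filter} is an application of the filter of \citet{DKKLMS}, which \citet{ZJS} analyzed up to contamination $1/2$. We do not claim that algorithm as new.

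\section{Preliminaries}

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $g$ for a standard Gaussian vector. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. The Gaussian width of a finite set $S\subset\mathbb R^m$ is $w(S)=\E\max_{x\in S}\langle g,x\rangle$. It is unchanged by translating or negating $S$. We use the following standard facts; see \citet{Vershynin} and \citet{Pisier} for the first three.

\begin{itemize}
\item \textbf{Symmetrization and contraction.} If $\xi\in\{0,1\}^m$ has independent coordinates, then $\E\max_{x\in S}\langle\xi-\E\xi,x\rangle\le\sqrt{\pi/2}\,w(S)$.
\item \textbf{Sudakov.} If the points of $S$ are pairwise at least $a$ apart, then $w(S)\ge c\,a\sqrt{\ln|S|}$ for an absolute constant $c>0$.
\item \textbf{John.} A real normed space of dimension at most $d$ has a Euclidean norm $|\cdot|$ with $|x|\le\|x\|\le\sqrt d\,|x|$.
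\item \textbf{Bernstein and Markov.} If a real polynomial $f$ of degree at most $J$ satisfies $|f|\le M$ on $[-a,a]$, then $|f'(x)|\le\min\{JM/\sqrt{a^2-x^2},\ J^2M/a\}$ on that interval.
\end{itemize}

\section{Model}

There are $n$ voters of equal stake and $m$ candidates. An unknown set $H\subseteq[m]$ of candidates is honest. Throughout,
\[
|H|\ge h,\qquad 1\le k\le h,\qquad m\ge 2h,\qquad 0<\beta<1/2.
\]
The condition $m\ge 2h$ allows for as many malicious candidates as honest ones, which is natural when registration is cheap.

\begin{definition}[Honest Committee]
A committee is a set $T\subseteq[m]$ of size $k$. It is \emph{honest} if $|T\setminus H|\le\beta k$. The adversary thus needs $r=\lfloor\beta k\rfloor+1$ seats. The usual case is $\beta=1/3$.
\end{definition}

Each voter receives one signal about each candidate. The signal has law $P$ if the candidate is honest and law $Q$ otherwise. Both laws are known, and all signals are independent given $H$. We write $P_H$ for the law of one voter's signal vector, and $p_H$ for its density with respect to a common dominating measure.

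By \emph{Gaussian signals} we mean $P=\cN(\Delta,1)$ and $Q=\cN(0,1)$ with $\Delta>0$. This is BFT's signal model with a common noise level, and $\Delta=(p_h-p_m)/\sigma$ in their notation.

\begin{definition}[Mechanism]
A mechanism specifies, for each $n$, a set of ballots, a strategy for each voter that maps signals to a ballot, and a rule that maps the $n$ ballots to a committee. The strategies and the rule may use independent private randomness.
\end{definition}

The adversary knows $H$ and the mechanism. It corrupts at most $\alpha n$ voters before the signals are drawn. The remaining, \emph{sincere}, voters follow their strategies. The adversary sees their ballots and then casts any valid ballots for the corrupted voters.

\begin{definition}[Resilience]
The failure probability of a mechanism is the largest probability, over $H$ and the adversary, that the committee is not honest. The mechanism is \emph{$\alpha$-secure} if this probability tends to $0$ as $n\to\infty$ with the other parameters fixed. The \emph{resilience} $\alpha^*$ is the supremum of those $\alpha$ for which an $\alpha$-secure mechanism exists, and is $0$ if there are none.
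\end{definition}

\section{Analysis}

We first reduce the design problem to an extremal problem about set families (Section~\ref{sec:reduce}). We solve it up to a constant factor for all signals (Section~\ref{sec:main}), and then sharply in two Gaussian regimes (Section~\ref{sec:sharp}).

\subsection{The Cost of Confusing the Electorate}\label{sec:reduce}

Let $\cF$ be a nonempty family of possible honest sets, each of size at least $h$. Call $\cF$ \emph{blocking} if no committee is honest for every $H\in\cF$. Define
\[
W(\cF)=\int\max_{H\in\cF}p_H,\qquad W^*=\min_{\cF\text{ blocking}}W(\cF).
\]
Equivalently, $W(\cF)$ is the least total mass of a measure that is at least $P_H$ for every $H\in\cF$. It therefore cannot increase when the signal vector is passed through a random map. For two sets, $W(\{H,H'\})=1+\TV(P_H,P_{H'})$.

\begin{lemma}[Reduction]\label{lem:reduce}
We have $\alpha^*=1-1/W^*$. If $\alpha<\alpha^*$, some deterministic mechanism has failure probability exponentially small in $n$. If $\cF$ is blocking and $\alpha>1-1/W(\cF)$, every mechanism has failure probability at least $1/|\cF|-o(1)$.
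\end{lemma}

The election need not identify $H$. It only needs one committee that works for all the sets that it cannot rule out. For this reason it is not enough to compare sets two at a time.

\subsection{The Resilience Law (Main Result)}\label{sec:main}

Two statistics of the signals determine the answer:
\[
V_s=\TV(P^{\otimes s},Q^{\otimes s}),\qquad
\tau(q)=\max\bigl\{\E_Q\psi-\E_P\psi:\ 0\le\psi\le1,\ \E_P\psi\le q\bigr\}.
\]
The first measures how well one voter can tell $s$ honest candidates from $s$ malicious ones. The second is the best advantage of a test $\psi$ that flags one candidate as malicious, with false-alarm rate at most $q$. The maximum is attained by a Neyman--Pearson test, and $\tau$ is concave and nondecreasing.

\begin{theorem}[Resilience Law]\label{thm:main}
For all signal laws $P,Q$, all $k\le h\le m/2$ and all $\beta\in(0,1/2)$,
\[
\frac{\beta}{24}\,\Lambda\ \le\ \alpha^*\ \le\ 2\Lambda,
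\qquad\text{where}\quad
\Lambda=\min\bigl\{V_h,\ h\,\tau(k/h)\bigr\}.
\]
\end{theorem}

The term $V_h$ comes from two disjoint fields of $h$ candidates. The term $h\tau(k/h)$ comes from the family of all $h$-subsets of a set of $h+r$ candidates.

The substance of the theorem is that no other blocking family is much cheaper. Suppose the sets in a blocking family overlap heavily, and let one voter flag about $k$ suspicious members of one of them. The flagged candidates are themselves roughly a committee. Some set in the family must therefore declare about $r$ of them malicious, and that set explains the voter's signals unusually well. This forces $W$ to be large.

\begin{corollary}[Gaussian Signals]\label{cor:gauss}
For Gaussian signals, with constants depending only on $\beta$,
\[
\alpha^*\asymp\min\Bigl\{1,\ \Delta\sqrt h,\ \Delta k\sqrt{\ln(eh/k)}\Bigr\}.
\]
\end{corollary}

The bounds do not involve $m$. Once $m\ge2h$, registering more candidates helps the adversary by at most a constant factor.

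\subsection{Sharp Thresholds}\label{sec:sharp}

Put
\[
A(x)=1-\frac1{2\Phi(x)},\qquad z_\alpha=A^{-1}(\alpha)=\Phi^{-1}\Bigl(\frac1{2(1-\alpha)}\Bigr).
\]
Suppose first that the designer knows only that there are enough honest candidates to fill the seats.

\begin{theorem}[Scarce Honest Candidates]\label{thm:scarce}
For Gaussian signals and $h=k$, with $c_\beta=1+1/(2\sqrt\beta)$,
\[
A\bigl(\Delta(\sqrt{\beta k}-c_\beta)\bigr)\ \le\ \alpha^*\ \le\ A\bigl(\Delta\sqrt{\beta k+1/2}\bigr).
\]
Above the upper bound, every mechanism fails with probability at least $1/2-o(1)$.

Moreover, for $\alpha\in(0,1/2)$ and $\epsilon>0$ there are $\Delta_0,C,c>0$, depending only on $\alpha,\beta,\epsilon$, with the following property. If $\Delta\le\Delta_0$ and $\Delta\sqrt{\beta k}\ge z_\alpha+\epsilon$, then some mechanism fails with probability at most $e^{Cm-cn}$.
\end{theorem}

As $\Delta\to0$, the smallest secure committee in this case has size $(1+o(1))z_\alpha^2/(\beta\Delta^2)$. At any fixed factor above this size, $O(m)$ voters suffice. A larger field of honest candidates permits a much smaller committee.

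\begin{theorem}[Abundant Honest Candidates]\label{thm:abundant}
Fix $\beta$. Consider a sequence of Gaussian instances with $k\to\infty$, $h/k\to\infty$, $\Delta^2h\to\infty$ and
$\beta\Delta k\sqrt{2\ln(h/k)}\to b\in(0,\infty)$. Then
\[
\alpha^*\to\min\{1/2,\ 1-e^{-b}\}.
\]
\end{theorem}

For example, fix $\alpha\in(0,1/2)$ and $a>2$, and let $h=\lceil\Delta^{-a}\rceil$. By Theorem~\ref{thm:abundant} and Corollary~\ref{cor:gauss}, the smallest secure committee has size
\[
(1+o(1))\,\frac{\ln\frac1{1-\alpha}}{\beta\,\Delta\sqrt{2(a-1)\ln(1/\Delta)}}\qquad\text{as }\Delta\to0.
\]

\section{Simplicity vs.\ Security: Comparison of Counting Rules}\label{sec:compare}

Signals are Gaussian throughout this section. Let $\gamma=2\Phi(\Delta/2)-1=\TV(P,Q)$, which is about $0.4\Delta$ for small $\Delta$.

\subsection{Tallies (e.g., Approval and Single-Choice Voting)}

Suppose that sincere voters approve the candidates whose signals exceed a common threshold. The approval rates of honest and malicious candidates then differ by at most $\gamma$. Let the adversary approve exactly the malicious candidates. If $\alpha/(1-\alpha)>\gamma$, they all outscore every honest candidate with probability tending to one. For $\Delta=0.01$, a share of $0.4\%$ is enough.

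One might hope to repair this with better strategies, richer ballots or a different use of the totals. The next theorem limits all three.

\begin{definition}[Tally]
A mechanism is a \emph{tally with $d$ counters} if its ballot set is a finite set $\cB\subset\mathbb Z^d$ that does not depend on $n$, and its rule sees the ballots only through their sum.
\end{definition}

Approval voting with or without a cap, single-choice voting, Borda, and cumulative or quadratic voting with integer votes are tallies with $d=m$. Rules based on pairwise majority counts are tallies with $d\le m^2$.

\begin{theorem}[Limits of Tallies]\label{thm:tally}
For Gaussian signals and any $k\le h\le m/2$, if
\[
\frac{\alpha}{1-\alpha}>(12+4\ln d)\,\Delta,
\]
then every tally with $d$ counters fails with probability at least $1/2-o(1)$, whatever strategies the sincere voters use.
\end{theorem}

For instance, take $h=k=\lceil\Delta^{-2}\rceil$ and $m=2k$, and let $\Delta\to0$. The optimal resilience tends to the positive constant $A(\sqrt\beta)$. All the rules just listed tolerate only $O(\ln k/\sqrt k)$. The next result shows that the dependence on $d$ is nearly tight.

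\begin{proposition}[Large Tallies]\label{prop:cheb}
Let $J$ be an odd positive integer with $J^2(\gamma^2+1/r)\le1/4$. There is a tally with at most $(m+1)^J$ counters that is $\alpha$-secure whenever $\alpha/(1-\alpha)<J\gamma/2$.
\end{proposition}

Take $\alpha=1/8$, small $\Delta$ and $\beta k\ge\gamma^{-2}$. Then $\ln d=\Omega(1/\Delta)$ is necessary. Choosing the largest odd $J\le1/(\sqrt8\gamma)$ shows that $\ln d=O((\ln m)/\Delta)$ is sufficient.

\subsection{Filtered Approval Voting}

A rule that revisits individual ballots escapes Theorem~\ref{thm:tally}. Sincere approvals are independent across candidates. An adversary who moves many totals at once creates correlations, and these can be used to discount its ballots.

\begin{proposition}[Filtering]\label{prop:filter}
Let $\alpha<1/2$, and let sincere voters approve the candidates whose signals exceed $\Delta/2$. There is a rule that ranks the candidates using polynomially many arithmetic operations and has the following guarantee, for absolute constants $C,c>0$. With probability at least $1-e^{Cm-cn}$, the top $h$ candidates include at most
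\[
s_0=\frac{10}{(1-2\alpha)^2\gamma^2}
\]
malicious ones. In particular, electing the top $k$ is $\alpha$-secure if $\beta k\ge s_0$.
\end{proposition}

For fixed $\alpha>0$, weak signals and $h=k$, this committee size is optimal up to a constant factor.

\section{Discussion and Conclusion}

Without adversarial voters, a large electorate can compensate for any weakness in the signals. With them, security also requires enough honest candidates, enough seats and a suitable counting rule. The first requirement can be severe. For $\Delta=0.01$ and $h\le2000$, two disjoint fields have $W=2\Phi(\Delta\sqrt{h/2})<1.25$. Against $20\%$ of the stake, every mechanism then fails with probability at least $1/2-o(1)$. We close with the limits of the analysis.

\textbf{Residual risk:} Like BFT's convergence theorem, our definition asks for failure to vanish with $n$ at a fixed committee size. The first attack in Theorem~\ref{thm:main} succeeds about half the time. The second is only guaranteed to succeed with probability about $1/\binom{h+r}{r}$, so a designer who accepts some residual risk can avoid its effect on committee size. For example, draw the committee by lottery from the top $h$ in Proposition~\ref{prop:filter}. When $s_0\le h$, a union bound shows that this adds at most $\binom kr(s_0/h)^r$ to the failure probability.

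\textbf{Computation:} The mechanisms in Theorems~\ref{thm:main}--\ref{thm:abundant} use exhaustive search. We do not prove a polynomial bound on the number of voters needed in Theorems~\ref{thm:main} and~\ref{thm:abundant}.

\textbf{Other models and rules:} We assume equal stake and independent signals with known laws. Costly registration, which could force $m<2h$, is outside the model. We also leave open the resilience of proportional rules such as Phragm\'en's, which use more than the candidates' totals.

\appendix
\section{Proofs}

\subsection{The reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
\emph{Attack.} Let $\cF$ be blocking, and suppose $\alpha>\alpha_0:=1-1/W(\cF)$. Let $M$ be the probability law with density $\max_{H\in\cF}p_H/W(\cF)$. For each $H\in\cF$ we have $M\ge(1-\alpha_0)P_H$, so $M=(1-\alpha_0)P_H+\alpha_0N_H$ for some probability law $N_H$.

When the honest set is $H$, the adversary corrupts each voter independently with probability $\alpha_0$. It runs that voter's prescribed strategy on a fake signal vector drawn from $N_H$. It abandons the attack if the budget $\alpha n$ is exceeded, which has probability $o(1)$. Up to this error, the mechanism acts on signals with law $M^{\otimes n}$ for every $H\in\cF$. Every committee is dishonest for some $H\in\cF$, so the failure probabilities sum to at least $1-o(1)$.

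\emph{Mechanism.} Suppose $\eta:=(1-\alpha)W^*-1>0$. Voters report their signal vectors. For each family $\cF$, partition the signal space into cells $E_{\cF,H}$, $H\in\cF$, such that $p_H$ is maximal on $E_{\cF,H}$. Then $\sum_{H\in\cF}P_H(E_{\cF,H})=W(\cF)$. Let $\widehat P$ be the empirical law of all $n$ reports. Call a set $H$ of size at least $h$ \emph{plausible} if
\begin{equation}\label{eq:test}
\widehat P(E_{\cF,H})>(1-\alpha)P_H(E_{\cF,H})-\eta/|\cF|
\end{equation}
for every blocking family $\cF$ that contains $H$.

At least $(1-\alpha)n$ reports are sincere. By Hoeffding's inequality and a finite union bound, the true set is plausible except with exponentially small probability. If the plausible sets formed a blocking family, summing \eqref{eq:test} over that family would give $1>(1-\alpha)W^*-\eta=1$. So some committee is honest for every plausible set, and the rule elects it.
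\end{proof}

\subsection{The resilience law}

\begin{lemma}[Two Attacks]\label{lem:attacks}
We have $W^*\le\min\{2,\,1+2V_h\}$ and $\ln W^*\le(h+r)\,\tau\bigl(r/(h+r)\bigr)$.
\end{lemma}

\begin{proof}
Two disjoint $h$-sets form a blocking family, because every committee has at least $k/2>\beta k$ members outside one of them. Their cost is
\[
1+\TV(P^{\otimes h}\otimes Q^{\otimes h},\,Q^{\otimes h}\otimes P^{\otimes h})\le\min\{2,\,1+2V_h\}.
\]

Next, fix a set $U$ of size $N=h+r\le m$, and let $\cF$ consist of its $h$-subsets. Given a committee $T$, delete $r$ elements from $U$, taking as many as possible from $T$. The resulting set misses at least $r$ members of $T$, since $r\le k$. Hence $\cF$ is blocking.

For $\lambda\ge0$, let $\nu$ be the positive part of $Q-(1+\lambda)P$, and let $e_\lambda$ be its mass. Then $P\le P+\nu$ and $Q\le(1+\lambda)(P+\nu)$. For every $H\in\cF$,
\[
P_H\le(1+\lambda)^r\,(P+\nu)^{\otimes U}\otimes Q^{\otimes([m]\setminus U)},
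\]
and so $\ln W(\cF)\le r\lambda+Ne_\lambda$. Also
\[
e_\lambda=\sup_{0\le\psi\le1}\{\E_Q\psi-(1+\lambda)\E_P\psi\}\le\sup_{x\ge0}\{\tau(x)-\lambda x\}.
\]
Choose $\lambda\ge0$ to be a supergradient of the concave function $\tau$ at $r/N$. Then $e_\lambda\le\tau(r/N)-\lambda r/N$, which gives the second bound.
\end{proof}

\begin{lemma}[Cost of a Blocking Family]\label{lem:cost}
Let $\cF$ be blocking. Fix $H_0\in\cF$ and an $h$-set $U\subseteq H_0$, and put $s=\max_{H\in\cF}|U\setminus H|$ and $q=k/h$.
\begin{enumerate}
\item[(i)] We have $s\ge r$ and $W(\cF)\ge1+V_s$.
\item[(ii)] If $u\ge0$, $qu\le(1-q)\tau(q)$ and $q(1+u)<1$, then
\[
\ln W(\cF)\ \ge\ \max\Bigl\{\frac r2,\ r-\frac{\sqrt k}2\Bigr\}\ln(1+u)\ -\ \frac sh\cdot\frac{ku}{1-q(1+u)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Applying the blocking property to a committee inside $U$ gives $s\ge r$. If $H$ attains $s$, the coordinates in $U\setminus H$ show that $\TV(P_{H_0},P_H)\ge V_s$.

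(ii) Let $\psi$ attain $\tau(q)$, and put $q_0=\E_P\psi$ and $\theta=(q-q_0)/(1-q_0)\le q$. The test $\psi+\theta(1-\psi)$ has $P$-mean $q$ and $Q$-mean $q+(1-\theta)\tau(q)\ge q(1+u)$. Mixing it with the constant test $q$ gives a test with $P$-mean $q$ and $Q$-mean exactly $q'=q(1+u)$.

Apply this randomized test independently to one voter's signals about $U$, and let $X\subseteq U$ be the flagged set. Under $H_0$, each member of $U$ is flagged independently with probability $q$. For $H\in\cF$, the likelihood ratio of $X$ under $H$ against $H_0$ is
\[
(1+u)^{|X\setminus H|}\Bigl(\frac{1-q'}{1-q}\Bigr)^{|U\setminus(H\cup X)|}
\ \ge\ (1+u)^{|X\setminus H|}\Bigl(\frac{1-q'}{1-q}\Bigr)^{s}.
\]
Passing from the signals to $X$ cannot increase $W$. So $W(\cF)$ is at least the expectation under $H_0$ of the largest of these ratios. With $Z=\max_{H\in\cF}|X\setminus H|$, Jensen's inequality gives
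\[
\ln W(\cF)\ \ge\ \E Z\,\ln(1+u)-s\ln\frac{1-q}{1-q'}\ \ge\ \E Z\,\ln(1+u)-\frac{squ}{1-q'}.
\]
Shrink or enlarge $X$ to a committee. The blocking property gives $Z\ge r-(k-|X|)_+$. The variable $|X|$ is binomial with integer mean $k$, so $k$ is a median, and $\E Z\ge r/2$. Also $\E(k-|X|)_+=\frac12\E\bigl||X|-k\bigr|\le\sqrt k/2$, so $\E Z\ge r-\sqrt k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $1\le W^*\le2$, Lemma~\ref{lem:reduce} gives $(W^*-1)/2\le\alpha^*\le\ln W^*$. The upper bound follows from Lemma~\ref{lem:attacks}, because $h+r\le2h$ and $r/(h+r)\le k/h$.

For the lower bound, let $\cF$ be blocking, and take $s$ and $q$ as in Lemma~\ref{lem:cost}. It suffices to show that $W(\cF)-1\ge\beta\Lambda/12$.

Suppose $s\ge\beta h/8$. Total variation is subadditive over products, so $V_h\le\lceil h/s\rceil V_s\le(9/\beta)V_s$. Lemma~\ref{lem:cost}(i) gives $W(\cF)-1\ge\beta V_h/9$.

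Suppose instead that $s<\beta h/8$. Since $\beta k<r\le s$, we have $q<1/8$. Take $u=\frac12\min\{\tau(q)/q,\,1\}$. Then $\ln(1+u)\ge2u/3$ and $1-q(1+u)\ge13/16$. Lemma~\ref{lem:cost}(ii) gives
\[
W(\cF)-1\ \ge\ \ln W(\cF)\ \ge\ \beta ku\Bigl(\frac13-\frac2{13}\Bigr)\ \ge\ \frac{\beta ku}{6}
=\frac\beta{12}\min\{h\tau(q),\,k\}\ \ge\ \frac{\beta\Lambda}{12},
\]
where the last step uses $\Lambda\le1\le k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
We have $V_h=2\Phi(\Delta\sqrt h/2)-1\asymp\min\{1,\Delta\sqrt h\}$. For $0<q\le1/2$, put $t=-\Phi^{-1}(q)\ge0$. By the Neyman--Pearson lemma, $\tau(q)=\max_{x\le-t}\{\Phi(x+\Delta)-\Phi(x)\}$. Since $\phi(-t+y)=\phi(t)e^{ty-y^2/2}$,
\begin{equation}\label{eq:tau}
\Delta\phi(t)e^{-\Delta^2/2}\le\tau(q)\le\Delta\phi(t)e^{\Delta t}.
\end{equation}
Take $q=\min\{k/h,1/2\}$. By concavity, $\tau(k/h)\asymp\tau(q)$. With $L=\sqrt{\ln(e/q)}$, the normal tail estimates give $t\le\sqrt2L$ and $\phi(t)\asymp qL$.

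If $\Delta L\le1$, then \eqref{eq:tau} gives $h\tau(q)\asymp\Delta kL$. If $\Delta L>1$, then $h\tau(q)\gtrsim k\ge1$, because $\tau$ increases with $\Delta$. In both cases $\min\{1,h\tau(k/h)\}\asymp\min\{1,\Delta k\sqrt{\ln(eh/k)}\}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The sharp thresholds}

Write $w(\cF)$ for the Gaussian width of the set of indicator vectors $\{\one_H:H\in\cF\}$.

\begin{lemma}\label{lem:geometry}
Let signals be Gaussian, and let $\cF$ be a nonempty family of sets of size at least $k$. Suppose $W(\cF)\le2\Phi(z)$ with $z>0$. Then:
\begin{enumerate}
\item[(i)] the vectors $\one_H$, $H\in\cF$, lie in a Euclidean ball of radius $z/\Delta$;
\item[(ii)] $w(\cF)\le1.3\,z/\Delta$;
\item[(iii)] some committee $T$ satisfies $|T\setminus H|\le(z/\Delta)^2+2z/\Delta+\sqrt k/2$ for all $H\in\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the smallest enclosing ball have center $x$ and radius $R$. We may assume $R>0$. Write the indicator vectors on its boundary as $x+Rv_i$, with distinct unit vectors $v_i$. By minimality, $0\in\conv\{v_i\}$, so $\max_i\langle v_i,g\rangle\ge0$. Put $\rho=\Delta R$ and $f(t)=e^{\rho t-\rho^2/2}$. Taking densities with respect to $\cN(\Delta x,I)$ gives
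\[
W(\cF)\ge\E f\bigl(\max_i\langle v_i,g\rangle\bigr).
\]
Let $C_i$ be the cone on which index $i$ attains the maximum. These cones partition $\mathbb R^m$ up to a null set. Let $\pi_i(t)=\Pr[g\in C_i\mid\langle v_i,g\rangle=t]$. This function vanishes for $t<0$. It is nondecreasing, because $\langle v_i-v_j,v_i\rangle\ge0$ for all $j$. Two nondecreasing functions of $|g_1|$ are nonnegatively correlated, so
\[
\E\bigl[f(\langle v_i,g\rangle)\one_{g\in C_i}\bigr]=\tfrac12\E\bigl[f(|g_1|)\pi_i(|g_1|)\bigr]\ge\E f(|g_1|)\,\Pr[g\in C_i].
\]
Summing over $i$ gives $W(\cF)\ge\E f(|g_1|)=2\Phi(\rho)$. Hence $\rho\le z$.

(ii) Signals of strength $t\le\Delta$ can be simulated from signals of strength $\Delta$ by scaling and adding noise. Therefore
\[
2\Phi(z)\ \ge\ \E\max_{H\in\cF}e^{t\langle g,\one_H-x\rangle-t^2|\one_H-x|^2/2}\ \ge\ e^{t\,w(\cF)-t^2R^2/2}.
\]
If $z\le1$, take $t=\Delta$ and use $\ln(2\Phi(z))\le0.8z$. If $z>1$, take $t=\Delta/z$ and use $\ln2+1/2<1.3$.

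(iii) Let $H$ have any distribution on $\cF$, and put $a_j=\Pr[j\in H]$. Then
\[
\sum_ja_j(1-a_j)=\E|\one_H-a|^2\le\E|\one_H-x|^2\le R^2.
\]
Let $T$ index the $k$ largest $a_j$, and let $\theta$ be the smallest of these values. Put $e=\E|T\setminus H|=\sum_{j\in T}(1-a_j)$. Since $\sum_ja_j\ge k$, we have $\sum_{j\notin T}a_j\ge e$. Hence
\[
R^2\ \ge\ \theta\sum_{j\in T}(1-a_j)+(1-\theta)\sum_{j\notin T}a_j\ \ge\ e.
\]
By the minimax theorem, there is a vector $y\in[0,1]^m$ with $\sum_jy_j=k$ and $\sum_{j\notin H}y_j\le R^2$ for every $H\in\cF$.

Let $X$ contain each $j$ independently with probability $y_j$. By symmetrization and contraction,
\[
\E\Bigl[\max_{H\in\cF}|X\setminus H|+(k-|X|)_+\Bigr]\le R^2+\sqrt{\pi/2}\,w(\cF)+\sqrt k/2.
\]
Choose a realization that meets this bound, and shrink or enlarge it to size $k$. Parts (i) and (ii) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scarce}]
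\emph{Upper bound.} Since $\beta<1/2$, we have $2r-1\le k$. Choose $k$-sets $H,H'$ with $|H\setminus H'|=2r-1$. Every committee satisfies $|T\setminus H|+|T\setminus H'|\ge2r-1$, so the pair is blocking. The mean vectors are $\Delta\sqrt{4r-2}$ apart, so $W=2\Phi(\Delta\sqrt{r-1/2})$. Now use $r-1/2\le\beta k+1/2$ and Lemma~\ref{lem:reduce}.

\emph{Lower bound.} Put $v=\sqrt{\beta k}$, $a=1/(2\sqrt\beta)$ and $z=\Delta(v-a-1)$. There is nothing to prove if $z\le0$. Otherwise the bound in Lemma~\ref{lem:geometry}(iii) is at most $(v-a)^2+av\le v^2=\beta k$. No family with $W\le2\Phi(z)$ is then blocking, so $\alpha^*\ge A(z)$.

\emph{Number of voters.} Put $z=z_\alpha+\epsilon/2$ and $\eta=2(1-\alpha)\Phi(z)-1>0$. Call a family \emph{separated} if its indicator vectors are pairwise at least $\epsilon/(4\Delta)$ apart. By Sudakov's inequality and Lemma~\ref{lem:geometry}(ii), there is an integer $L=L(\alpha,\epsilon)$ such that every separated family of $L$ sets has $W>2\Phi(z)$.

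Now call $H$ plausible if \eqref{eq:test} holds for every family of at most $L$ sets that contains $H$, blocking or not. There are at most $2^{mL}$ such families. By Hoeffding's inequality, the true set is plausible except with probability $2^{mL}e^{-n\eta^2/L^2}$. Summing \eqref{eq:test} shows that any family of at most $L$ plausible sets has $W\le2\Phi(z)$.

A maximal separated family of plausible sets therefore has fewer than $L$ members. Elect the committee that Lemma~\ref{lem:geometry}(iii) provides for this family. Every plausible $H$ differs from a member of the family in at most $(\epsilon/(4\Delta))^2$ candidates. With $x=\Delta\sqrt{\beta k}\ge z+\epsilon/2$, we obtain
\[
\Delta^2|T\setminus H|\ \le\ (z+\epsilon/4)^2+(2+a)\Delta x\ \le\ x^2-\epsilon x/4+(2+a)\Delta x.
\]
For $\Delta\le\epsilon/(8+4a)$, this is at most $x^2=\Delta^2\beta k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abundant}]
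Put $L=\sqrt{2\ln(h/k)}$. The assumptions give $L\to\infty$ and $\Delta L\to0$. For any $q\asymp k/h$, the point $t=-\Phi^{-1}(q)$ satisfies $t\sim L$ and $\phi(t)\sim qt$. By \eqref{eq:tau}, $\tau(q)\sim q\Delta L$. Lemma~\ref{lem:attacks} now gives $\ln W^*\le(1+o(1))r\Delta L\to b$. Hence $\limsup W^*\le\min\{2,e^b\}$.

Consider a subsequence along which $W^*$ tends to a limit below $2$, and apply Lemma~\ref{lem:cost} to minimizing families. Part (i) gives $2\Phi(\Delta\sqrt s/2)\le W^*$, so $s=O(\Delta^{-2})=o(h)$. In part (ii), take $q=k/h$ and $u=(1-q)\tau(q)/q\sim\Delta L$. Then
\[
\ln W^*\ge(1-o(1))\beta ku-o(ku)\to b.
\]
Thus $W^*\to\min\{2,e^b\}$, and Lemma~\ref{lem:reduce} gives the result.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}

\begin{lemma}\label{lem:analytic}
Let $\cB\subset\mathbb R^d$ be a finite set that contains $0$ and at least one other point. Let $\|\cdot\|$ be the norm on its span whose unit ball is $\conv(\cB-\cB)$. For a measurable map $b:\mathbb R^h\to\conv\cB$ and $\sigma\in\{\pm1\}^h$, put $F(\sigma)=\E\,b(\Delta\sigma/\sqrt2+g)$. Then some $\sigma$ satisfies
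\[
\|F(\sigma)-F(-\sigma)\|\le(12+4\ln d)\Delta.
\]
\end{lemma}

\begin{proof}
The left side is at most $1$, so assume $\Delta\le1/4$. Put $\delta=\Delta/\sqrt2$ and $\nu=\frac12\cN(\delta,1)+\frac12\cN(-\delta,1)$. The law $\cN(\pm\delta,1)$ has density $1\pm\tanh(\delta y)$ with respect to $\nu$. The function $u(y)=\Delta^{-1}\arcsin\tanh(\delta y)$ is odd, and $|u(y)|\le|y|/\sqrt2$. For $z\in\mathbb C$ and $Y\sim\nu^{\otimes h}$, define
\[
F_z(\sigma)=\E\Bigl[b(Y)\prod_{j=1}^h\bigl(1+\sigma_j\sin(z\,u(Y_j))\bigr)\Bigr].
\]
This is entire in $z$. We have $F_\Delta=F$, and $F_0$ does not depend on $\sigma$. For real $z$, the product is nonnegative and has mean $1$, so $F_z(\sigma)\in\conv\cB$.

For $|z|\le1$, the variables $\sin(z\,u(Y_j))$ are independent and have mean zero. Moreover,
\[
\E|\sin(z\,u(Y_j))|^2\le\E\sinh^2(Y_j/\sqrt2)=\frac{e\cosh\Delta-1}{2}<1.
\]
Their products over subsets of $[h]$ are thus orthogonal and have $L^2$ norm at most $1$. Let $|\cdot|$ be the Euclidean norm from John's theorem, extended to complex vectors, and let $\sigma$ be uniform. Parseval's identity in $\sigma$ and Bessel's inequality in $Y$ give
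\[
\E_\sigma|F_z(\sigma)|^2=\sum_{S\subseteq[h]}\Bigl|\E\Bigl[b(Y)\prod_{j\in S}\sin(z\,u(Y_j))\Bigr]\Bigr|^2\le\E|b(Y)|^2\le1.
\]

For each $\sigma$, choose a real linear functional $\ell_\sigma$ of dual norm at most $1$ that attains the norm of $F(\sigma)-F(-\sigma)$. Its Euclidean norm is at most $\sqrt d$. Extend it complex-linearly, and set
\[
\chi(z)=\E_\sigma\,\ell_\sigma\bigl(F_z(\sigma)-F_z(-\sigma)\bigr).
\]
Then $\chi(0)=0$, $|\chi|\le1$ on the real line, and $|\chi|\le M:=2\sqrt d$ on the unit disc.

Let $J=\lceil\log_2M\rceil$, and let $f$ be the Taylor polynomial of $\chi$ of degree $J$. For $|x|\le1/2$, Cauchy's estimates give
\[
|\chi(x)-f(x)|\le2M|x|^{J+1}\le2|x|.
\]
Hence $|f|\le2$ on $[-1/2,1/2]$, and Bernstein's inequality gives $|f'|\le5J$ on $[-1/4,1/4]$. Therefore
\[
\E_\sigma\|F(\sigma)-F(-\sigma)\|=\chi(\Delta)\le(5J+2)\Delta\le(12+4\ln d)\Delta.\qedhere
\]
\end{proof}

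\begin{proof}[Proof of Theorem~\ref{thm:tally}]
Arrange $2h$ candidates in $h$ pairs. For $\sigma\in\{\pm1\}^h$, let $H_\sigma$ contain the first member of pair $j$ if $\sigma_j=1$, and the second otherwise. The sets $H_\sigma$ and $H_{-\sigma}$ are disjoint, so no committee is honest for both. It suffices to make the total of the ballots have the same law under these two sets, up to $o(1)$ in total variation.

This is trivial if $|\cB|=1$. Otherwise translate $\cB$ so that it contains $0$, which shifts the total by a known vector. The adversary corrupts a fixed set of $a=\lfloor\alpha n\rfloor$ voters.

Consider one voter's within-pair signal differences, divided by $\sqrt2$. They form a vector with law $\cN(\Delta\sigma/\sqrt2,I)$. The within-pair sums and the remaining signals are independent of this vector, and their law does not depend on $\sigma$. Let $b(y)$ be the expected ballot given that the vector equals $y$, averaged over the $n-a$ sincere voters. Choose $\sigma$ by Lemma~\ref{lem:analytic}.

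Let $S_+$ and $S_-$ be independent, distributed as the sincere totals under $H_\sigma$ and $H_{-\sigma}$. Ballots are bounded and independent, so with probability $1-o(1)$,
\begin{equation}\label{eq:close}
\|S_+-S_-\|\le(n-a)(12+4\ln d)\Delta+n^{2/3}\le a-\eta n
\end{equation}
for a constant $\eta>0$ and all large $n$.

Let $D=\cB-\cB$. The vector $x=S_+-S_-$ lies in the subgroup $\Gamma\subseteq\mathbb Z^d$ generated by $D$. Write $x=\sum_{v\in D}\lambda_vv$ with $\lambda_v\ge0$ and $\sum_v\lambda_v=\|x\|$. The remainder $x-\sum_v\lfloor\lambda_v\rfloor v$ belongs to $\Gamma$ and has norm at most $|D|$. There are finitely many such vectors, so each is a sum of at most $C_\cB$ elements of $D$, for a constant $C_\cB$. Thus $x$ is a sum of at most $\|x\|+C_\cB$ elements of $D$.

For large $n$, on the event \eqref{eq:close}, we can pad this sum with zeros and write
\[
S_+-S_-=\sum_{i=1}^a(b_i^--b_i^+),\qquad b_i^\pm\in\cB,
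\]
where the $b_i^\pm$ are a fixed function of $S_+-S_-$. Under $H_\sigma$, the adversary observes $S_+$, simulates $S_-$ and casts the ballots $b_i^+$. Under $H_{-\sigma}$, it observes $S_-$, simulates $S_+$ and casts the ballots $b_i^-$. In this coupling the two totals agree with probability $1-o(1)$.
\end{proof}

In the last two proofs, a sincere voter sets $x_j=1$ if the signal about candidate $j$ exceeds $\Delta/2$, and $x_j=-1$ otherwise. The coordinates of $x$ are independent. The mean vector $\mu$ has $\mu_j=\gamma$ for $j\in H$ and $\mu_j=-\gamma$ otherwise.

\begin{proof}[Proof of Proposition~\ref{prop:cheb}]
A ballot lists all multilinear monomials of degree at most $J$ in a vector $x\in\{\pm1\}^m$. The total determines the average over voters of every polynomial in $x$ of degree at most $J$.

Since $J$ is odd, $f(y)=\sin(J\arcsin y)$ is an odd polynomial of degree $J$, bounded by $1$ on $[-1,1]$. On this interval,
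\[
f'(y)\ge J-2J^3y^2.
\]
This is clear for $J=1$, so let $J\ge3$. For $|y|\le1/2$ and $\theta=\arcsin y$, we have $f'(y)=J\cos(J\theta)/\cos\theta\ge J-J^3\theta^2/(2\cos\theta)\ge J-J^3y^2$. For $|y|>1/2$, Markov's inequality gives $f'(y)\ge-J^2\ge J-J^3/2$.

Let $s\ge r$, and let $G(t)$ be the expectation of $f$ at the average of $s$ independent signs $\xi_i$ of mean $t$. Differentiating in each coordinate gives $G'(t)=\E f'(Z)$, where $Z=(\xi_1+\dots+\xi_{s-1}+U)/s$ and $U$ is independent and uniform on $[-1,1]$. Since $\E Z^2\le t^2+1/s$, we have $G'\ge J/2$ on $[0,\gamma]$. As $G(0)=0$, it follows that $G(\gamma)\ge J\gamma/2$.

For sets with $s=|H_1\triangle H_2|\ge r$, say that $H_1$ \emph{beats} $H_2$ if the average of $f(\langle x,\one_{H_1}-\one_{H_2}\rangle/s)$ over all voters is positive. Two sets cannot beat each other. When $H_1$ is the true set, this average is at least $(1-\alpha)J\gamma/2-\alpha-o(1)>0$ with probability tending to one.

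The rule picks a set $\widehat H$ of size at least $h$ that beats every set at Hamming distance at least $r$ from it. With probability tending to one, the true set $H$ has this property, and then $|\widehat H\triangle H|<r$. Any $k$ members of $\widehat H$ form an honest committee.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Let $x^{(i)}\in\{\pm1\}^m$ be voter $i$'s ballot, and put $\eta=1-2\alpha$. The centered sincere ballots are independent and sub-Gaussian with an absolute constant, and have covariance at most $I$. The standard net argument \citep[Section~4.6]{Vershynin} shows that, with probability at least $1-e^{Cm-cn}$,
\begin{equation}\label{eq:cov}
\frac1n\sum_{i\text{ sincere}}\langle x^{(i)}-\mu,v\rangle^2\le2\qquad\text{for all unit vectors }v.
\end{equation}
Assume this event.

Start with weights $w_i=1/n$. In each round, let $\hat\mu$ be the weighted mean ballot, and put $S(v)=\sum_iw_i\langle x^{(i)}-\hat\mu,v\rangle^2$. Find a unit vector $v$ at which $S$ is at least half its maximum over unit vectors, by an approximate eigenvector computation. If $S(v)\le4/\eta$, stop and rank the candidates by $\hat\mu_j$. Otherwise, among voters of positive weight, put $t_i=\langle x^{(i)}-\hat\mu,v\rangle^2$ and multiply $w_i$ by $1-t_i/\max_l t_l$. Each round sets a new weight to zero, so there are at most $n$ rounds.

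Let $G$ and $B$ be the total sincere and corrupted weights. We claim that $G-B\ge\eta$ throughout. This holds initially. Split $S(v)=S_G+S_B$ into its sincere and corrupted parts. A round preserves the claim if $S_G\le S_B$.

Let $\mu_G$ be the weighted mean of the sincere ballots. The weighted deviations from $\hat\mu$ sum to zero, so Cauchy--Schwarz gives $G^2\langle\mu_G-\hat\mu,v\rangle^2\le BS_B$. Together with \eqref{eq:cov}, this gives
\[
S_G=\sum_{i\text{ sincere}}w_i\langle x^{(i)}-\mu_G,v\rangle^2+G\langle\mu_G-\hat\mu,v\rangle^2\le2+\frac BG\,S_B.
\]
If $S_G>S_B$, then $\eta S_G\le(1-B/G)S_G\le2$. In that case $S(v)\le4/\eta$ and the rule has stopped. This proves the claim.

At termination, $S(v)\le8/\eta$ for every unit vector $v$. Take $v$ parallel to $\hat\mu-\mu$. Then \eqref{eq:cov} and $(a+b)^2\le2a^2+2b^2$ give
\[
\eta\,|\hat\mu-\mu|^2\le G\,|\hat\mu-\mu|^2\le16/\eta+4\le20/\eta.
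\]
If the top $h$ include $s$ malicious candidates, at least $s$ honest candidates rank below the top $h$. Match these in $s$ pairs. Each pair contributes at least $2\gamma^2$ to $|\hat\mu-\mu|^2$, so $s\le10/(\eta\gamma)^2$.
\end{proof}

\end{document}
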